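\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Complexity of the\\ Front Multi-Objective Projected Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \texttt{FMOPG}, the descent method inside the memetic algorithm of Lapucci,
Mansueto and Schoen for minimizing $m$ objectives on a box. Its limit points are known
to be Pareto-stationary, and the hypervolume argument used for related front methods
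gives $O(\eps^{-2m})$ steps to reach accuracy $\eps$. First we lower the bound to
$O(\eps^{-(2m-1)})$ for convex objectives and, without convexity, for analytic or
semi-algebraic ones. The same exponent holds, up to an arbitrarily small loss, for all
$C^\infty$ problems and for almost every linear perturbation of any problem with
Lipschitz gradients. Then we show that $2m-1$ is exact: with the max-norm search
direction, it is attained by convex quadratic problems in $3m+1$ variables. If only
Lipschitz gradients are assumed, the exact exponent is $2m$. The
$O(\eps^{-(2m-1)})$ bound extends to two methods that reconstruct the whole front.
\end{abstract}

\noindent\textbf{Keywords} Multi-objective optimization $\cdot$ Descent method $\cdot$
Front line search $\cdot$ Worst-case complexity

\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 90C30 $\cdot$ 90C60

\section{Introduction}

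A problem with several objectives usually has a continuum of optimal trade-offs, so
many solvers maintain a list of solutions. The list also affects the line search. The
classical descent methods \cite{FS,DI} require every objective to decrease, and steepest
descent of this type reaches accuracy $\eps$ in $O(\eps^{-2})$ iterations \cite{FVV}. The
front line search of Cocchi et al.\ \cite{CLLS} only requires the new point to be
sufficiently non-dominated by the list. It allows longer steps, but no objective has to
be monotone.

Lapucci, Mansueto and Schoen \cite{LMS} adapted this line search to bound constraints.
They obtained the \textit{Front Multi-Objective Projected Gradient} method
(\texttt{FMOPG}), the local solver of their memetic algorithm. Their main theoretical
result states that its limit points are Pareto-stationary, so that any positive tolerance
is met after finitely many steps. It does not estimate the number of steps.

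Such estimates exist for other list-based methods. Cust\'odio et al.\ \cite{CDGR} proved
an $O(\eps^{-2m})$ bound for direct multisearch, $m$ being the number of objectives, by
measuring the growth of the dominated hypervolume. The same order was obtained for Front
Descent by Lapucci, Mansueto and Pucci \cite{LMP} and, in the first-order case, for the
regularization scheme of Cristofari et al.\ \cite{CDLL}. Related derivative-free methods
are analyzed in \cite{LL}, and Mansueto \cite{M} gives asymptotic results for a
nonmonotone Front Descent on a box. The hypervolume argument carries over to
\texttt{FMOPG}, so $O(\eps^{-2m})$ is the bound to beat. We know of no published smaller
exponent for the front line search, and of no lower bound for it that grows with $m$.

In this paper we determine the complexity of \texttt{FMOPG}, without modifying the
method; see Table~\ref{tab}. We prove that the exponent is at most $m+q$, where $q$ is a
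covering dimension of the nearly stationary objective values. The trivial estimate $q=m$
gives the known order, whereas $q=m-1$ for large classes of problems, nonconvex ones
included. For the converse, we build convex quadratic problems on which the iterates scan
an $(m-1)$-dimensional grid of mesh about $\eps^2$ in the objectives space, and repeat
the scan about $1/\eps$ times.

\begin{table}[h]
\centering
\caption{Iterations of \texttt{FMOPG} for $m\ge2$ objectives with Lipschitz gradients.
Upper bounds hold for every norm in the direction subproblem. Lower bounds concern the
$\ell_\infty$ norm, the one adopted in \cite{LMS}.}
\label{tab}
\begin{tabular}{lll}
\toprule
Objectives & Upper bound & Lower bound\\
\midrule
Convex & $O(\eps^{-(2m-1)})$ & matching, on quadratics$^\dagger$\\
Tame (e.g., analytic or semi-algebraic) & $O(\eps^{-(2m-1)})$ & matching\\
$C^\infty$, or almost every linear perturbation & $\eps^{-(2m-1)-o(1)}$ & \\
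No further assumption & $O(\eps^{-2m})$ (known argument) & matching\\
\bottomrule
\end{tabular}

\smallskip
{\small $^\dagger$For line search parameters with $\beta\le(1-\delta)/(2m+1)$. The values
used in \cite{LMS} satisfy this for $m\le2499$.}
\end{table}

Section~\ref{sec:pre} recalls the algorithm and the geometric tools we need. The upper
bounds are proved in Section~\ref{sec:up} and the lower bounds in Section~\ref{sec:low}.
Section~\ref{sec:con} concludes. Appendix~\ref{app} extends the upper bound to two
algorithms that approximate the whole front.

\section{Preliminaries}\label{sec:pre}

We consider the problem
\[
\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,
\]
where $F:\R^n\to\R^m$ is continuously differentiable and $\Omega$ is a closed, possibly
unbounded, box. Vector inequalities are componentwise, $\one=(1,\dots,1)^T$, and $y$
\textit{dominates} $x$ if $F(y)\le F(x)$ and $F(y)\ne F(x)$. Fix a norm $\|\cdot\|$ on
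$\R^n$, with dual norm $\|\cdot\|_*$, and let
\begin{equation}\label{eq:sigma}
\sigma(x)=-\min_{\substack{x+d\in\Omega\\ \|d\|\le1}}\ \max_{j}\ \nabla f_j(x)^Td .
\end{equation}
This is $-\theta_\Omega(x)$ in the notation of \cite{LMS}. The function $\sigma$ is
continuous and nonnegative, and it vanishes exactly at the Pareto-stationary points. We
call $x$ \textit{$\eps$-Pareto-stationary} if $\sigma(x)\le\eps$; this is the condition
used in the proof of \cite[Proposition 4]{LMS}.

\subsection{The \texttt{FMOPG} algorithm}

The method is reported in Algorithm~\ref{alg}. Line~\ref{line:ls} is the line search
\texttt{B-FALS} of \cite{LMS}. There, the test runs over the non-dominated points of
$X_k$, which is equivalent. The original method also takes a subset $I$ of the
objectives as input; this is covered by replacing $F$ with $(f_j)_{j\in I}$ and $m$ with
$|I|$. With one objective the line search is the usual Armijo rule, so we take $m\ge2$
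except in Lemma~\ref{lem:step} and Proposition~\ref{prop:base}, which hold for all $m$.

\begin{algorithm}[h]
\caption{Front Multi-Objective Projected Gradient \cite{LMS}}\label{alg}
Input: a finite set $X_0\subset\Omega$, $x_0\in X_0$, $\bar\alpha>0$,
$\delta,\beta\in(0,1)$\\
\For{$k=0,1,\dots$, as long as $\sigma_k:=\sigma(x_k)>0$}{
Let $d_k$ solve Problem \eqref{eq:sigma} at $x_k$\\
Let $\alpha_k$ be the largest $\alpha\in\{\bar\alpha,\bar\alpha\delta,\bar\alpha\delta^2,\dots\}$
such that $x_k+\alpha d_k\in\Omega$ and no $y\in X_k$ satisfies
$F(y)-\beta\alpha\sigma_k\one<F(x_k+\alpha d_k)$\label{line:ls}\\
$x_{k+1}=x_k+\alpha_kd_k$, \quad $X_{k+1}=X_k\cup\{x_{k+1}\}$
}
\end{algorithm}

\begin{assumption}\label{ass:1}
No point of $X_0$ dominates $x_0$, and
$\mathcal L(x_0)=\bigcup_{j}\{x\in\Omega: f_j(x)\le f_j(x_0)\}$ is compact.
\end{assumption}

The result we improve is the following.

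\begin{lemma}[{\cite[Propositions 1--4, Corollary 1]{LMS}}]\label{lem:source}
Under Assumption~\ref{ass:1}, the line search terminates and $x_k$ is not dominated by
any point of $X_k$. If $\{x_k\}$ is infinite, it has limit points, all of them
Pareto-stationary. For each $\eps>0$ some iterate is $\eps$-Pareto-stationary.
\end{lemma}

In particular $x_k\in\mathcal L(x_0)$. The acceptance test also gives
\begin{equation}\label{eq:sep}
\|F(x_{k+1})-F(y)\|_\infty\ge\beta\alpha_k\sigma_k\qquad\forall y\in X_k .
\end{equation}
We measure the cost by
\[
T(\eps)=\min\{k:\sigma_k\le\eps\},\qquad N(\eps)=\#\{k:\sigma_k>\eps\}.
\]
Clearly $T(\eps)\le N(\eps)$. We bound $N$ from above and $T$ from below.

Let $K=\prod_i[l_i,u_i]$ be the intersection of $\Omega$ with a cube centered at the
origin and of integer side, so large that $K$ contains all points of $\Omega$ within
distance $1$ of $\mathcal L(x_0)$. Let $D,G\ge1$ bound the diameter of $K$ and the norms
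$\|\nabla f_j\|_*$ on $K$. Then $F(K)$ lies in a cube of side $GD$. All cubes are
axis-parallel.

\begin{assumption}\label{ass:2}
The gradients $\nabla f_j$ are locally Lipschitz. We denote by $L\ge1$ a common
Lipschitz constant on $K$.
\end{assumption}

\subsection{Tame objectives}

Throughout, \textit{definable} means definable in a fixed polynomially bounded o-minimal
structure on the real field \cite{vdD,vdDM}. The reader may think of the globally
subanalytic sets, which include the semi-algebraic ones.

\begin{definition}
A family of maps $\{F_\pi\}$, with $\pi$ in a definable set, is \textit{tame} on $K$ if
$(\pi,x)\mapsto(F_\pi(x),J_{F_\pi}(x))$, $x\in K$, is definable and $G,L$ can be chosen
independently of $\pi$. A single map is tame if it forms a tame family.
\end{definition}

Every map that is analytic near $K$ is tame, and so is every semi-algebraic map
satisfying Assumption~\ref{ass:2}. The polynomial maps with given bounds on degree and
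coefficients form a tame family.

We use the following standard facts \cite{vdD,vdDM}. Definable families of nonempty sets
have definable selections. The members of a definable family have a uniformly bounded
number of connected components. A definable function on an interval is, after removing
finitely many points, $C^1$ and either constant or strictly monotone on each remaining
interval; in a family, the number of removed points is uniformly bounded. Dimension is
definable in families. The boundary of a definable subset of $\R^m$ has dimension at most
$m-1$. A definable set of dimension at most $k$ meets only finitely many hyperplanes of a
given direction in dimension $k$. Finally, we need the preparation theorem.

\begin{lemma}[\cite{vdDS}; see \cite{LR} for the subanalytic case]\label{lem:prep}
Let $\Phi:\R^N\times\R\to\R$ be definable. Then $\R^{N+1}$ is covered by finitely many
definable sets $S$, each with a number $\lambda$ and definable functions $\theta,c,U$,
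such that
\[
\Phi(\pi,t)=|t-\theta(\pi)|^{\lambda}\,c(\pi)\,U(\pi,t),\qquad |U(\pi,t)-1|<\tfrac12,
\]
for all $(\pi,t)\in S$ with $t\ne\theta(\pi)$.
\end{lemma}

\section{Algorithm analysis}\label{sec:up}

In this section Assumption~\ref{ass:1} is in force. We first reduce the complexity of
\texttt{FMOPG} to a covering problem in the objectives space. Then we solve the covering
problem for four classes of objectives.

\subsection{Counting the iterations}

Let $\omega$ be the common modulus of continuity of the gradients on $K$. For $s>0$, put
$\psi(s)=\max\{t\in[0,1]:\omega(t)\le(1-\beta)s\}$, a positive nondecreasing function.

\begin{lemma}\label{lem:step}
We have $\alpha_k\ge\min\{\bar\alpha,\delta\psi(\sigma_k)\}$. Under
Assumption~\ref{ass:2}, $\alpha_k\ge a\sigma_k$ with
$a=\min\{\bar\alpha/G,\ \delta/G,\ \delta(1-\beta)/L\}$.
\end{lemma}
\begin{proof}
If $\alpha\le\psi(\sigma_k)$, then $x_k+\alpha d_k\in K$ and
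\[
F(x_k+\alpha d_k)\le F(x_k)-\alpha(\sigma_k-\omega(\alpha))\one\le F(x_k)-\beta\alpha\sigma_k\one .
\]
A point $y\in X_k$ rejecting $\alpha$ would thus dominate $x_k$, so $\alpha$ passes the
test. This proves the first claim. The second follows from $\omega(t)\le Lt$ and
$\sigma_k\le G$.
\end{proof}

A cube of side $\Delta$ in $\R^m$ contains at most $(1+\Delta/\rho)^m$ points at mutual
$\ell_\infty$ distance at least $\rho$. This gives the following form of the argument of
\cite{CDGR}.

\begin{proposition}\label{prop:base}
For every $\eps>0$,
\[
N(\eps)\le\Big(1+\frac{GD}{\beta\eps\min\{\bar\alpha,\delta\psi(\eps)\}}\Big)^m .
\]
Under Assumption~\ref{ass:2}, $N(\eps)=O(\eps^{-2m})$.
\end{proposition}
\begin{proof}
By \eqref{eq:sep} and Lemma~\ref{lem:step}, the denominator bounds from below the mutual
distances of the points $F(x_{k+1})$ with $\sigma_k>\eps$. All these points lie in $F(K)$.
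\end{proof}

Hence $\sigma_k\to0$, which recovers the convergence in Lemma~\ref{lem:source}. This
count lets the iterates fill a whole cube. However, short steps only occur near
stationary points. To exploit this, define for $x\in K$ and $s>0$
\[
g_F(x)=\max_{z\in K}\min_j\nabla f_j(x)^T(x-z),\qquad
Z_F(s)=\{F(x):x\in K,\ g_F(x)\le s\}.
\]
Using $d=(z-x)/D$ in \eqref{eq:sigma} gives $g_F\le D\sigma$. Under
Assumption~\ref{ass:2}, $g_F$ is Lipschitz with constant $LD+G$. Let $H_F(s)$ be the
least number of cubes of side $s$ that cover $Z_F(s)$.

\begin{definition}
The map $F$ has \textit{front exponent} $q>0$ on $K$ if $H_F(s)\le Cs^{-q}$ for some $C$
and all $s\in(0,1]$.
\end{definition}

Since $H_F(s)\le(1+GD)^m$ for $s\ge1$, such a bound extends to any bounded range of $s$.

\begin{lemma}\label{lem:count}
Let $F$ have front exponent $q$, and let $a,b,B,\gamma>0$. Suppose that the points
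$p_k\in K$ and the numbers $s_k\in(0,G]$, $t_k\in[as_k,b]$ satisfy
\[
g_F(p_k)\le Bt_k,\qquad
\|F(p_k)-F(p_{k'})\|_\infty\ge\gamma\min\{t_ks_k,\,t_{k'}s_{k'}\}\quad(k\ne k').
\]
Then $\#\{k:s_k>\eps\}=O(\eps^{-(m+q)})$, with a constant depending only on
$a,b,B,\gamma,C,q,m,G,D$.
\end{lemma}
\begin{proof}
For integers $i,l\ge0$, put $s=2^i\eps$ and $t=2^las$, and consider the indices with
$s<s_k\le2s$ and $t\le t_k<2t$. These classes contain every index with $s_k>\eps$. If a
class is nonempty, then $s\le G$ and $t\le b$. Its points $F(p_k)$ lie in $Z_F(2Bt)$ and
are at mutual distance at least $\gamma ts$. Its size is therefore at most
\[
H_F(2Bt)\Big(1+\frac{2B}{\gamma s}\Big)^m=O(t^{-q}s^{-m})
=O\big(2^{-lq}\,2^{-i(m+q)}\,\eps^{-(m+q)}\big).
\]
Summing over $i$ and $l$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:mq}
If Assumption~\ref{ass:2} holds and $F$ has front exponent $q$, then
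$N(\eps)=O(\eps^{-(m+q)})$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:count} with $p_k=x_{k+1}$, $s_k=\sigma_k$ and $t_k=\alpha_k$.
Lemma~\ref{lem:step} gives $t_k\in[as_k,\bar\alpha]$, and \eqref{eq:sep} gives the
separation with $\gamma=\beta$. Finally,
$g_F(x_{k+1})\le D\sigma_k+(LD+G)\alpha_k\le(D/a+LD+G)\alpha_k$.
\end{proof}

\subsection{Estimating the front exponent}

\subsubsection{Convex objectives}

Here a grid argument suffices, similar to the one used for approximate Pareto sets in
\cite{PY}.

\begin{lemma}\label{lem:convex}
If all $f_j$ are convex on $K$, then $H_F(s)\le2m(GD/s+2)^{m-1}$.
\end{lemma}
\begin{proof}
Let $g_F(x)\le s$ and $z\in K$. For some $j$ we have
$f_j(z)\ge f_j(x)+\nabla f_j(x)^T(z-x)\ge f_j(x)-s$. Thus $F(z)<F(x)-s\one$ is
impossible. Consider the cubes $s(\kappa+[0,1)^m)$, $\kappa\in\mathbb Z^m$. It follows
that $Z_F(s)$ cannot meet both the cube of index $\kappa$ and that of index
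$\kappa+l\one$ with $l\ge2$. So it meets at most two cubes in each chain
$\kappa+\mathbb Z\one$. The indices of the cubes meeting $F(K)$ lie in a block with at
most $J=GD/s+2$ values per coordinate, and such a block meets at most $mJ^{m-1}$ chains.
\end{proof}

\subsubsection{Tame objectives}

The estimate we need is of Sard type. For polynomial maps and points away from the
boundary of $K$, it follows from Yomdin's theory of near-critical values \cite{Y,YC}.
Close to a face, however, $g_F$ can be small while the Jacobian is far from singular. We
therefore give a direct proof, selecting a definable curve of nearly stationary points
in the spirit of Kurdyka \cite{Ku}. The first lemma is classical (cf.\ \cite{YC}); we
prove it for completeness.

\begin{lemma}\label{lem:cover}
Consider a definable family of subsets of $\R^m$ with dimension at most $k$ and uniformly
bounded diameter. For $s\in(0,1]$, each member is covered by $O(s^{-k})$ cubes of side
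$s$, uniformly in the family.
\end{lemma}
\begin{proof}
For $k=0$ the members have uniformly bounded cardinality. Let $k>0$ and let $A$ be a
member. Choose a grid of mesh $s$ whose hyperplanes all meet $A$ in dimension at most
$k-1$. The sections of members by axis-parallel hyperplanes having such a dimension form
a definable family. By induction, the union $A'$ of the $O(1/s)$ nonempty grid sections
of $A$ is covered by $O(s^{-k})$ cubes. A connected component of $A$ either lies in one
open grid cell or meets the boundary of every cell it intersects. Hence $A$ lies within
$\ell_\infty$ distance $s$ of the union of $A'$ and a bounded number of points.
\end{proof}

\begin{lemma}\label{lem:tame}
The members of a tame family have front exponent $m-1$, with a common constant.
\end{lemma}
\begin{proof}
We first show that there is a constant $C_1$ such that, for every member $F$,
\begin{equation}\label{eq:segment}
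\{\zeta-t\ell\one:t\in[0,1]\}\subseteq Z_F(s)\quad\Longrightarrow\quad\ell\le C_1s .
\end{equation}
Let $\pi$ collect $s$, $\zeta$, $\ell>0$ and the parameter of $F$, and let it range over
the definable set where the inclusion holds. All constants below are independent of
$\pi$. Select $x(t)\in K$, definably in $(\pi,t)$, with
\[
F(x(t))=\zeta-t\ell\one,\qquad g_F(x(t))\le s .
\]
There is an open interval $J\subseteq(0,1)$, of length at least a constant $c_1>0$, on
which $x$ is $C^1$ and each coordinate is constant or strictly monotone. Put
$\varrho_i=u_i-x_i$ for the increasing coordinates and $\varrho_i=x_i-l_i$ for the
decreasing ones. The product $\Phi$ of these functions is positive on $J$, and
\[
-(\log\Phi)'=\sum_i|x_i'|/\varrho_i ,
\]
where the sum runs over the nonconstant coordinates.

As a function of $(\pi,t)$, extended by zero, $\Phi$ is one of $3^n$ definable functions,
according to the monotonicity pattern. Apply Lemma~\ref{lem:prep} to each of them. The
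fibers of the sets $S$ have boundedly many components. Hence $J$ contains an open
interval, of length at least a constant $c_2>0$, that lies in the fiber of a single $S$
and avoids the corresponding $\theta(\pi)$. On the middle third of this interval,
$|t-\theta(\pi)|$ varies by a factor at most $2$, so $\Phi$ varies by a factor at most
$3\cdot2^{|\lambda|}$. By the Mean-value Theorem, there is a $t$ with
$\sum_i|x_i'(t)|/\varrho_i(t)\le C_1$, for a constant $C_1>0$. Consequently
$z=x(t)+x'(t)/C_1$ belongs to $K$. Since $J_F(x(t))x'(t)=-\ell\one$, we obtain
$s\ge g_F(x(t))\ge\ell/C_1$, which is \eqref{eq:segment}.

The set $Z_F(s)$ is compact. Moving from any of its points along $-\one$, by
\eqref{eq:segment} we reach its boundary within $\ell_\infty$ distance $C_1s$. These
boundaries form a definable family of sets of dimension at most $m-1$ and bounded
diameter. Lemma~\ref{lem:cover} now gives $H_F(s)=O(s^{1-m})$.
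\end{proof}

\subsubsection{Smooth and generic objectives}

Following Yomdin \cite{Y}, we pass from polynomials to smooth maps by Taylor
approximation.

\begin{lemma}\label{lem:smooth}
If $F$ is of class $C^p$, $p\ge2$, then it has front exponent $m-1+n/(p-1)$.
\end{lemma}
\begin{proof}
Split $K$ into $O(\rho^{-n})$ boxes of side at most $\rho=s^{1/(p-1)}$. On each box, let
$\hat F$ be the Taylor polynomial of degree $p-1$ at the center. There, $F-\hat F$ and
$J_F-J_{\hat F}$ are $O(s)$. So, if $x$ is in the box and $g_F(x)\le s$, then $F(x)$ is
within distance $Cs$ of $Z_{\hat F}(Cs)$, with $C$ independent of $s$ and of the box. The
maps $\hat F$ have bounded degree and coefficients. By Lemma~\ref{lem:tame}, each box
contributes $O(s^{1-m})$ cubes.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $F$ have locally Lipschitz gradients and let $K$ be a compact box. For almost every
$A\in\R^{m\times n}$, the map $F_A(x)=F(x)+Ax$ has front exponent $m-1+\tau$ on $K$ for
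every $\tau>0$.
\end{lemma}
\begin{proof}
We may delete the coordinates with $l_i=u_i$. It suffices to draw the entries of $A$
independently and uniformly from an arbitrary bounded interval. Below, $C$ denotes
constants independent of $A$ and $s$.

Divide each side of $K$ into $J=\lceil1/s\rceil$ equal parts, and index the nodes by
$\kappa\in\{0,\dots,J\}^n$. A point with $g_{F_A}\le s$ is within distance $O(s)$ of a
node with $g_{F_A}\le Cs$. If $M_A(s)$ is the number of such nodes, then
$H_{F_A}(s)=O(M_A(s))$.

Let $x$ be such a node. By the minimax theorem, some $\lambda$ in the unit simplex
satisfies $\lambda^T(J_F(x)+A)(x-z)\le Cs$ for all $z\in K$. After enlarging $C$, we may
take $\lambda$ in a fixed $s$-net of the simplex with $O(s^{1-m})$ elements. Varying one
coordinate of $z$ at a time gives
\[
\min\{\kappa_i,J-\kappa_i\}\,\big|\big(\lambda^T(J_F(x)+A)\big)_i\big|\le C,\qquad i=1,\dots,n .
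\]
Fix $\kappa$ and $\lambda$, choose $j$ with $\lambda_j\ge1/m$, and condition on all rows
of $A$ except the $j$-th. The $n$ inequalities then hold with probability at most
$C\prod_i(1+\min\{\kappa_i,J-\kappa_i\})^{-1}$. Summing over $\kappa$ and $\lambda$
yields $\mathbb E\,M_A(s)=O(s^{1-m}\log^n(2/s))$. Hence
$\sum_l2^{-l(m-1+\tau)}M_A(2^{-l})$ is almost surely finite, for all rational $\tau>0$
simultaneously. We conclude by noting that $H_{F_A}(s)\le2^mH_{F_A}(s')$ for
$s\le s'\le2s$.
\end{proof}

\subsection{Upper bounds}

We can now state our first main result.

\begin{proposition}\label{prop:upper}
Let $m\ge2$ and let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. For any norm and any
parameters $\bar\alpha,\beta,\delta$, \texttt{FMOPG} has the following properties.
\begin{enumerate}
\item[(a)] If the objectives are convex, then $N(\eps)=O(\eps^{-(2m-1)})$. The constant
depends only on $m,L,G,D,\bar\alpha,\beta,\delta$.
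\item[(b)] If $F$ is tame, in particular if it is analytic or semi-algebraic, then
$N(\eps)=O(\eps^{-(2m-1)})$. The constant is uniform over each tame family on $K$.
\item[(c)] If $F$ is of class $C^p$, $p\ge2$, then $N(\eps)=O(\eps^{-(2m-1)-n/(p-1)})$.
\item[(d)] For almost every $A\in\R^{m\times n}$, every run on $F(x)+Ax$ that satisfies
Assumption~\ref{ass:1} has $N(\eps)=O(\eps^{-(2m-1)-\tau})$ for all $\tau>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Combine Proposition~\ref{prop:mq} with Lemmas~\ref{lem:convex}, \ref{lem:tame},
\ref{lem:smooth} and~\ref{lem:generic}, respectively. In (d), note that there are only
countably many possible boxes $K$.
\end{proof}

\section{Worst-case instances}\label{sec:low}

In this section the norm in \eqref{eq:sigma} is $\ell_\infty$, $\Omega=[-2,2]^n$ and
$X_0=\{x_0\}$. Auxiliary symbols of Section~\ref{sec:up} are reused with new meanings.
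Our second main result shows that Propositions~\ref{prop:base} and
\ref{prop:upper}(a),(b) have the best possible exponents.

\begin{proposition}\label{prop:lower}
Fix $m\ge2$, $\bar\alpha>0$ and $\beta,\delta\in(0,1)$. There is $c>0$ such that the
following hold for all sufficiently small $\eps>0$, with suitable starting points.
\begin{enumerate}
\item[(a)] If $\beta\le(1-\delta)/(2m+1)$, there are convex quadratic objectives in
$n=3m+1$ variables, with coefficients at most $2/(1-\delta)$ in absolute value, for which
$T(\eps)\ge\frac18(\delta/\eps)^{2m-1}$.
\item[(b)] For any $\beta$, a fixed tame family with $n=3m+1$ contains a map for which
$T(\eps)\ge c\,\eps^{-(2m-1)}$.
\item[(c)] For any $\beta$, there is a map with $n=3m+O(1)$, and with $n,G,L$ independent
of $\eps$, for which $T(\eps)\ge c\,\eps^{-2m}$.
\end{enumerate}
Problem \eqref{eq:sigma} has a unique solution at each iteration counted by these bounds.
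\end{proposition}

We first describe the path to be followed in the objectives space. Then we give
conditions that force \texttt{FMOPG} along it, and finally we verify them.

\subsection{The path}

Let $r=m-1$, let $R\ge1$ be an integer and put $M=2R+1$. We use the reflected Gray code
in base $M$. For $k\ge0$, let $k_i=\lfloor k/M^{i-1}\rfloor\bmod M$ be the $i$-th digit of
$k$, and define
\[
s^i_k=(-1)^{\lfloor k/M^i\rfloor}\ \ (0\le i\le r),\qquad
Y^i_k=s^i_k(k_i-R)\ \ (1\le i\le r),\qquad
S^i_k=\sum_{l=1}^iY^l_k\ \ (0\le i\le r).
\]
Put also $Y^m_k=-S^r_k$, so that $Y_k\in\mathbb Z^m$ has zero sum. We say that $i$
\textit{flips} at $k$ if $s^i_{k+1}=-s^i_k$, that is, if $M^i$ divides $k+1$. In this case
all smaller indices flip too, and $0$ always flips. A \textit{sweep} is a block of $M^r$
consecutive indices $k$ starting at a multiple of $M^r$.

\begin{lemma}\label{lem:gray}
\begin{enumerate}
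\item[(a)] The index $i$ flips at $k$ if and only if $s^i_kS^i_k=iR$. In this case
$s^l_k=(-1)^k$ for all $l\le i$; otherwise $s^i_kS^i_k\le iR-1$.
\item[(b)] We have $\|Y_{k+1}-Y_k\|_\infty\le1$ and, for $1\le i\le r$,
\[
Y^i_{k+1}-Y^i_k=\tfrac12(-1)^k\big(s^{i-1}_ks^i_{k+1}-s^{i-1}_{k+1}s^i_k\big).
\]
\item[(c)] Within a sweep the vectors $Y_k$ are distinct. Moreover, $S^r_k=-(-1)^krR$ at
its first index, $S^r_k=(-1)^krR$ at its last index, and $|S^r_k|<rR$ at the others.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $M$ is odd,
\begin{equation}\label{eq:signs}
s^{i-1}_k=(-1)^{k_i}s^i_k .
\end{equation}

(a) A flip of $i$ means $k_1=\dots=k_i=2R$. Then \eqref{eq:signs} gives
$s^i_k=\dots=s^0_k=(-1)^k$, and $s^i_kS^i_k=iR$. Conversely, this equality forces
$Y^l_k=s^i_kR$ for all $1\le l\le i$. So $k_i=2R$, then $s^{i-1}_k=s^i_k$ by
\eqref{eq:signs}, then $k_{i-1}=2R$, and so on. The last claim holds because $s^i_kS^i_k$
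is an integer not exceeding $iR$.

(b) If $i-1$ does not flip, then $k_i$ and $s^i$ are unchanged and both sides vanish. If
$i-1$ flips and $i$ does not, the digit increases by one, and both sides equal $s^i_k$ by
(a). If both flip, the digit goes from $2R$ to $0$ and both sides vanish. The second case
occurs for at most one $i$, which gives the norm bound.

(c) The sign $s^r_k$ is constant in a sweep. From it and $Y_k$ we recover
$k_r,s^{r-1}_k,k_{r-1},\dots$ in turn, by \eqref{eq:signs}. At the first index all digits
$k_1,\dots,k_r$ are $0$, and at the last they are $2R$; in both cases all signs equal
$(-1)^k$. These two indices therefore use up the only two vectors with $|S^r|=rR$.
\end{proof}

\subsection{Forcing the iterates}

Let $h\le1/8$ be one of the trial step sizes $\bar\alpha\delta^l$, and put
$R=\lfloor h^{-2}\rfloor$. We want the method to perform $P$ sweeps, that is, $k^*=PM^r$
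iterations, all with step size $h$.

The variables are $x=(y,z)$ and $z=(v,w,t)$. The block $y\in\R^r$ stores the position on
the path. The blocks $v=(v_0,\dots,v_r)$ and $w=(w_0,\dots,w_r)$ take turns in storing
the signs $s_k=(s^0_k,\dots,s^r_k)$. The block $t\in\R^\nu$ lowers all objectives between
two sweeps. Given points $t_0,\dots,t_{k^*}\in\R^\nu$, the intended iterates and
directions are
\[
x_k=\begin{cases}(h^2Y^1_k,\dots,h^2Y^r_k;\ hs_k;\ 0;\ t_k)&k\text{ even},\\
(h^2Y^1_k,\dots,h^2Y^r_k;\ 0;\ hs_k;\ t_k)&k\text{ odd},\end{cases}
\qquad d_k=\frac{x_{k+1}-x_k}{h}.
\]
The $(v,w)$ part of $d_k$ is $(-s_k,s_{k+1})$ for even $k$ and $(s_{k+1},-s_k)$ for odd
$k$. Define
\[
V_i=\tfrac12(w_{i-1}v_i-v_{i-1}w_i),\qquad\varphi_i=y_i+V_i\quad(1\le i\le r),\qquad
\varphi_m=-\sum_{i=1}^r\varphi_i .
\]
We have $V_i(x_k)=0$ and, by Lemma~\ref{lem:gray}(b), $V_i(d_k)=Y^i_{k+1}-Y^i_k$. Thus
the quadratic $\alpha\mapsto\varphi_j(x_k+\alpha d_k)$ has second-order coefficient
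$Y^j_{k+1}-Y^j_k$, and it takes the values $h^2Y^j_k$ at $0$ and $h^2Y^j_{k+1}$ at $h$.
Its linear term must then vanish:
\begin{equation}\label{eq:phi}
\varphi_j(x_k+\alpha d_k)=h^2Y^j_k+\alpha^2(Y^j_{k+1}-Y^j_k),\qquad j=1,\dots,m .
\end{equation}

Given $C^1$ functions $\Theta(t)$, $Q(x)$ and numbers $\mu,\eta>0$, $W\ge0$, the
objectives are
\begin{equation}\label{eq:obj}
\begin{aligned}
f_j&=\varphi_j+E+\eta Q+\eta^{3/2}\|y\|_2^2,\\
E&=\tfrac\mu2\big(\|v\|_2^2+\|w\|_2^2\big)+\Theta(t)+W\big[(|v_0|-h)_+^2+(|w_0|-h)_+^2\big].
\end{aligned}
\end{equation}
The small term $\eta Q$ decides the direction in the coordinates where $\nabla_zE$
vanishes. It acts through the vector
\[
\widetilde\nabla Q=\nabla_zQ-\sum_{i=1}^r\frac{\partial Q}{\partial y_i}\nabla_zV_i .
\]

\begin{lemma}\label{lem:force}
Put $e_k=(t_{k+1}-t_k)/h$. Assume that, for some $\Lambda\ge0$ and all $0\le k<k^*$:
\begin{enumerate}
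\item[(C1)] $t_k,t_{k+1}\in[-1,1]^\nu$ and $e_k\in\{-1,1\}^\nu$;
\item[(C2)] $\Theta(t_{k+1})\le\Theta(t_k)$, with a decrease of at least $h^2$ if $k$ is
the last index of a sweep;
\item[(C3)] $-\nabla\Theta(t_k)^Te_k=\|\nabla\Theta(t_k)\|_1\le h$, and
$\Theta(t_k+\alpha e_k)\ge\Theta(t_k)-\alpha h-\Lambda\alpha^2$ for $\alpha>0$;
\item[(C4)] if a component of $\nabla_zE(x_k)$ is zero, the same component of
$\widetilde\nabla Q(x_k)$ is nonzero and opposite in sign to that of $d_k$;
\item[(C5)] $\beta(\mu m+1)<1$ and $\mu m-1-\Lambda+W(1-\delta)^2>\delta(\mu m+1)$.
\end{enumerate}
Then, for all sufficiently small $\eta>0$, \texttt{FMOPG} started at $x_0$ generates
$x_1,\dots,x_{k^*}$. For $k<k^*$, the solution of \eqref{eq:sigma} at $x_k$ is unique and
$\sigma_k>\mu mh/2$.
\end{lemma}
\begin{proof}
All data except $\eta$ are fixed, and only finitely many iterations and trial steps are
involved. It is therefore enough to check each of them for small $\eta$, assuming
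$X_k=\{x_0,\dots,x_k\}$.

\emph{The direction.} Since $x_k\in[-1,1]^n$, the constraints in \eqref{eq:sigma} reduce
to $\|d\|_\infty\le1$. For $d=(d_y,d_z)$ put $\xi_j=\nabla\varphi_j(x_k)^Td$. Then
$(\xi_1,\dots,\xi_r,d_z)$ are linear coordinates for $d$, and
\[
\max_j\nabla f_j(x_k)^Td=\max_j\xi_j+\sum_{i=1}^rb_i\xi_i+c^Td_z,
\]
where $b_i=O(\eta)$ and $c=\nabla_zE(x_k)+\eta\widetilde\nabla Q(x_k)+O(\eta^{3/2})$.
Because $\sum_j\xi_j=0$, we have $\max_j\xi_j\ge\|\xi\|_\infty/r$. For small $\eta$, the
first two terms are thus minimized only at $\xi=0$.

The nonzero components of $\nabla_zE(x_k)$ are opposite in sign to those of $d_k$: for
$(v,w)$ they equal $\mu hs^i_k$, and for $t$ we use (C3). By (C4), every component of $c$
is then nonzero and opposite in sign to that of $d_k$. Hence the $z$ part of $d_k$ is the
only minimizer of $c^Td_z$ over $\|d_z\|_\infty\le1$. By \eqref{eq:phi}, $d_k$ has
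$\xi=0$. So $d_k$ is the unique solution when the bounds on $d_y$ are dropped. It
satisfies these bounds, since its $y$ part has norm at most $h$. Consequently it is the
unique solution of \eqref{eq:sigma}, and
\begin{equation}\label{eq:sigmak}
\sigma_k=\|c\|_1=\mu mh+\|\nabla\Theta(t_k)\|_1+O(\eta).
\end{equation}

\emph{Longer steps are rejected.} A trial step $\alpha>h$ satisfies $h\le\delta\alpha$.
One of $v_0,w_0$ is zero at $x_k$ and has modulus $\alpha$ at the trial point. For
$\eta=0$, Equation \eqref{eq:phi}, (C3) and (C5) give, for every $j$,
\begin{align*}
f_j(x_k+\alpha d_k)-f_j(x_k)&\ge-\alpha h(\mu m+1)+\alpha^2(\mu m-1-\Lambda)+W(\alpha-h)^2\\
&\ge\alpha^2\big[\mu m-1-\Lambda+W(1-\delta)^2-\delta(\mu m+1)\big]>0 .
\end{align*}
The strict inequality persists for small $\eta$, so the point $x_k\in X_k$ rejects
$\alpha$.

\emph{The step $h$ is accepted.} For $\eta=0$ we have
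$f_j(x_l)=h^2Y^j_l+\Theta(t_l)+\mu mh^2/2$. Let $l\le k$. If $Y_l\ne Y_{k+1}$, then
$Y^j_{k+1}\le Y^j_l-1$ for some $j$, because both are integer vectors with zero sum. If
$Y_l=Y_{k+1}$, then $l$ and $k+1$ lie in different sweeps by Lemma~\ref{lem:gray}(c). In
both cases (C2) yields an index $j$ with $f_j(x_{k+1})\le f_j(x_l)-h^2$. By
\eqref{eq:sigmak}, $\beta h\sigma_k\le\beta(\mu m+1)h^2+O(\eta)$. Using (C5), we get
$f_j(x_{k+1})<f_j(x_l)-\beta h\sigma_k$ for small $\eta$, so $x_l$ does not reject $h$.
\end{proof}

Condition (C5) holds for either of the choices
\begin{align}
\mu&=\frac{2}{1-\delta},\quad W=0,&&\text{if }\Lambda=0\text{ and }\beta\le\frac{1-\delta}{2m+1};\label{eq:choice1}\\
\mu&=\frac{1-\beta}{m},\quad W=\frac{4+\Lambda}{(1-\delta)^2},&&\text{for all }\Lambda\text{ and }\beta.\label{eq:choice2}
\end{align}
Given a small $\eps$, we take as $h$ the smallest trial step size with $\mu mh/2\ge\eps$.
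When Lemma~\ref{lem:force} applies, we obtain
\begin{equation}\label{eq:T}
T(\eps)\ge PM^r\ge Ph^{-2(m-1)},\qquad h<\frac{2\eps}{\delta\mu m}.
\end{equation}

\subsection{Quadratic and piecewise quadratic problems}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a),(b)]
Let $\nu=2$, so that $n=3m+1$. Write $t=(t',t'')$ and put
\[
P=\lfloor1/(4h)\rfloor,\qquad\Theta(t)=\tfrac14(t'+t'')^2+\tfrac h2(t'-t'').
\]

\emph{The points $t_k$.} Start from $\zeta_0=-1$ and $t_0=(-h/2,-h/2)$. Call $k$ a
\textit{drop} if $\zeta_kS^r_k=rR$. Set $t_{k+1}=t_k+he_k$, where
\[
e_k=(-1,1),\ \ \zeta_{k+1}=\zeta_k\quad\text{at a drop};\qquad
e_k=-\zeta_k(1,1),\ \ \zeta_{k+1}=-\zeta_k\quad\text{otherwise}.
\]
Then $t_k'+t_k''=\zeta_kh$ for all $k$. By Lemma~\ref{lem:gray}(c) and induction on $k$,
we have $\zeta_k=-(-1)^k$ at the first index of each sweep and $\zeta_k=(-1)^k$ at the
others, and the drops are exactly the first and last indices of the sweeps. The value of
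$\Theta$ decreases by $h^2$ at a drop and is otherwise unchanged, which gives (C2). There
are $2P$ drops, so $\|t_k\|_\infty\le h/2+2Ph\le1$, which gives (C1). The gradient
$\nabla\Theta(t_k)$ is $(h,0)$ if $\zeta_k=1$ and $(0,-h)$ if $\zeta_k=-1$. Since $\Theta$
is convex, (C3) holds with $\Lambda=0$.

\emph{The function $Q$.} Put $S_i(y)=h^{-2}(y_1+\dots+y_i)$, which equals $S^i_k$ at
$x_k$, and $\rho_i=iR-\frac14$. Define
\[
Q=\sum_{i=0}^r10^{-i}\Big[(v_i+w_i)S_i(y)-\frac{\rho_i}{h}v_iw_i\Big]
-10^{-m}\big[(t'+t'')S_r(y)+\rho_r(t'-t'')\big].
\]
We check (C4), starting from $t$, on which the $V_i$ do not depend. If $\zeta_k=1$, the
relevant component is $\partial Q/\partial t''=-10^{-m}(S^r_k-\rho_r)$. It is negative at
a drop and positive otherwise. If $\zeta_k=-1$, it is
$\partial Q/\partial t'=-10^{-m}(S^r_k+\rho_r)$, positive at a drop and negative
otherwise. These are the required signs.

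For each $i=0,\dots,r$, it remains to consider the coordinate $w_i$ if $k$ is even, and
$v_i$ if $k$ is odd. The corresponding component of $d_k$ is $s^i_{k+1}$. At $x_k$, the
derivative of $V_i$ in this coordinate is $-(-1)^khs^{i-1}_k/2$ (if $i\ge1$), that of
$V_{i+1}$ is $\pm h/2$ (if $i<r$), and those of the other $V_l$ vanish. Moreover,
\[
h\,\frac{\partial Q}{\partial y_l}(x_k)=\sum_{i'=l}^r10^{-i'}s^{i'}_k-10^{-m}\zeta_k .
\]
For $l=i$ this differs from $10^{-i}s^i_k$ by at most $10^{-i}/9$. For $l=i+1$ its modulus
is at most $10^{-i}/9$. The component of $\widetilde\nabla Q(x_k)$ is therefore
\[
10^{-i}s^i_k\big[s^i_kS^i_k-\rho_i+\tfrac12\chi+\vartheta\big],\qquad|\vartheta|\le\tfrac19,
\]
where $\chi=(-1)^ks^{i-1}_k$ for $i\ge1$ and $\chi=0$ for $i=0$. We now use
Lemma~\ref{lem:gray}(a). If $i$ flips, then $\chi\ge0$ and the bracket is at least
$\frac14-\frac19>0$. Otherwise it is at most $-\frac34+\frac12+\frac19<0$. In both cases
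the component has the sign of $-s^i_{k+1}$, and (C4) is proved.

\emph{Conclusion.} Since $P\ge1/(8h)$, \eqref{eq:T} gives $T(\eps)\ge h^{-(2m-1)}/8$.
With the choice \eqref{eq:choice2} and small $\eta$, each $f_j$ is a quadratic with
coefficients bounded independently of $\eps$, plus the term
$W[(|v_0|-h)_+^2+(|w_0|-h)_+^2]$. Such maps, parametrized by the coefficients and by
$h\in(0,1)$, form a semi-algebraic tame family. This proves (b).

With the choice \eqref{eq:choice1}, we have $h<\eps/\delta$, and for small $\eta$ the
$f_j$ are quadratics with the stated bound on the coefficients. It remains to check
convexity. Put $\hat z=(v,w,t'+t'')$. Since $\mu>2$ and
$\sum_i|V_i|\le\frac12(\|v\|_2^2+\|w\|_2^2)$, the homogeneous quadratic part of
$\varphi_j+E$ is at least $\frac14\|\hat z\|_2^2$. That of $Q$ has modulus at most
$C(\|\hat z\|_2^2+\|\hat z\|_2\|y\|_2)$, with $C$ independent of $\eta$. Hence that of
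$f_j$ is at least
\[
\big(\tfrac14-C\eta\big)\|\hat z\|_2^2-C\eta\|\hat z\|_2\|y\|_2+\eta^{3/2}\|y\|_2^2 ,
\]
which is nonnegative for small $\eta$. This proves (a).
\end{proof}

\subsection{Problems with Lipschitz gradients}

Above, the number of sweeps is limited by the length of the line along which $t$
descends. To get about $h^{-2}$ sweeps, we borrow Whitney's idea of a function that is
not constant on an arc of critical points \cite{W35}. We use two classical results.
\begin{itemize}
\item By Assouad's embedding theorem \cite{A}, there are an integer $p$, a number
$\gamma\in(0,\frac12]$ and a curve $\Gamma:[0,1]\to\R^p$ with $\Gamma(0)=0$ and
$\gamma|\tau-\tau'|^{1/2}\le\|\Gamma(\tau)-\Gamma(\tau')\|_\infty\le\frac12|\tau-\tau'|^{1/2}$.
\item By the $C^{1,1}$ Whitney extension theorem \cite[Chapter VI]{St}, a function
$\hat\Theta$ on a finite subset of $[-1,1]^p$, with $|\hat\Theta|\le1$ and
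$|\hat\Theta(\xi)-\hat\Theta(\xi')|\le C\|\xi-\xi'\|_\infty^2$, has a $C^1$ extension to
$\R^p$ whose gradient vanishes on that subset and is Lipschitz, with a constant depending
only on $C$ and $p$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(c)]
Let $P=\lfloor h^{-2}\rfloor$ and fix an integer $b\ge2/\gamma$. For $i=0,\dots,P$, let
$\xi_i$ be obtained by rounding each coordinate of $\Gamma(ih^2)$ to the nearest multiple
of $h/b$. Then $\|\xi_i\|_\infty\le\frac12+\frac h8$ and
\[
\|\xi_{i+1}-\xi_i\|_\infty\le h,\qquad\|\xi_i-\xi_{i'}\|_\infty\ge\tfrac\gamma2h\,|i-i'|^{1/2}.
\]
So the values $\hat\Theta(\xi_i)=-ih^2$ can be extended as above, with $C=4/\gamma^2$.

Let $\nu=2bp$. Split $t$ into $p$ groups of $2b$ coordinates, let $\bar t\in\R^p$ be the
vector of the group averages, and put $\Theta(t)=\hat\Theta(\bar t)$. Starting from
$t_0=0$, we construct $t_k$ so that $\bar t_k=\xi_{\lfloor k/M^r\rfloor}$. At each step,
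the average of a group must change by $lh/b$ for an integer $l$ with $|l|\le b$. We raise
the $b+l$ smallest coordinates of the group by $h$ and lower the others by $h$. If the
group takes its values in a set $\{\tau,\tau+2h\}$, afterwards it takes them in
$\{\tau-h,\tau+h\}$ or in $\{\tau+h,\tau+3h\}$. By induction, each coordinate stays within
$2h$ of the average of its group, and (C1) follows from $h\le1/8$. Condition (C2) is
immediate. Since $\nabla\Theta(t_k)=0$, (C3) holds with $\Lambda$ independent of $h$.

The points $x_k$ are distinct, by Lemma~\ref{lem:gray}(c) and (C2). By Hermite
interpolation, there is a polynomial $Q$ such that, for $k<k^*$, $\nabla_yQ(x_k)=0$ and
$-\nabla_zQ(x_k)$ is the $z$ part of $d_k$. This gives (C4). We use the choice
\eqref{eq:choice2}, and we take $\eta\le1$ so small that, in addition, the first and
second derivatives of $\eta Q$ are bounded by $1$ on $\Omega$. Then $G$ and $L$ are
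independent of $\eps$, and \eqref{eq:T} gives $T(\eps)\ge h^{-2m}/2$.
\end{proof}

\begin{remark}
The experiments in \cite{LMS} use $\bar\alpha=1$, $\delta=1/2$ and $\beta=10^{-4}$. With
these values, the worst case on convex quadratics is $\Theta(\eps^{-3})$ for two
objectives and $\Theta(\eps^{-5})$ for three. If the line search required
$F(x_{k+1})\le F(x_k)-\beta\alpha_k\sigma_k\one$, the proof of Lemma~\ref{lem:step} would
give a decrease of at least $\beta a\sigma_k^2$ in $f_1$, and so $O(\eps^{-2})$ iterations
for every $m$. The growth of the exponent is thus due to the front acceptance rule.
\end{remark}

\section{Conclusions}\label{sec:con}

We replaced the asymptotic convergence result for \texttt{FMOPG} with sharp complexity
bounds. The exponent $2m$ of the hypervolume argument is exact when only Lipschitz
gradients are assumed. It drops to $2m-1$ for convex and for tame objectives, and to any
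number above $2m-1$ for $C^\infty$ and for generic ones. The exponent $2m-1$ is already
attained by convex quadratics.

The lower bounds are worst-case statements. The instances depend on $\eps$, use the
$\ell_\infty$ norm, and rely on nearly degenerate linear programs solved exactly. We have
not determined the exact exponent for the Euclidean norm, for fewer than $3m+1$
variables, or for convex objectives when $\beta>(1-\delta)/(2m+1)$.

\appendix
\section{Algorithms that approximate the whole front}\label{app}

Lemma~\ref{lem:count} does not require a step to start where the previous one ended. We
apply it to two methods that keep a list of mutually non-dominated points and discard a
point only when a new one dominates it. In both, for every point $y$ that has entered the
list, each later list contains some $y'$ with $F(y')\le F(y)$. In particular, all points
stay in $\mathcal L(x_0)$.

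\begin{itemize}
\item \texttt{FPGA} \cite[Appendix A]{LMS} repeatedly selects a subset $I$ of the
objectives and a list point that is non-dominated and not stationary for
$F_I=(f_j)_{j\in I}$. From that point it performs one step of Algorithm~\ref{alg} on
$F_I$.
\item Front Descent \cite[Algorithm 4.1]{LMP} has $\Omega=\R^n$ and uses the Euclidean
norm, so $\sigma(x)$ is the length of the steepest common descent direction of
\cite{LMP}. Besides exploration steps, it performs \textit{refinement steps}: Armijo
searches on all objectives, from a list point $x$, along a direction $d$ with
$J_F(x)d\le-c_1\sigma(x)^2\one$ and $\|d\|\le c_2\sigma(x)$, for fixed $c_1,c_2>0$.
\end{itemize}

\begin{proposition}
Let $m\ge2$, let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $F$ be tame or have
convex components. Over an entire run, \texttt{FPGA} performs $O(\eps^{-(2m-1)})$ steps,
and Front Descent performs $O(\eps^{-(2m-1)})$ refinement steps, from points with
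$\sigma(x)>\eps$.
\end{proposition}
\begin{proof}
For \texttt{FPGA}, fix $I$. The measure \eqref{eq:sigma} for $F_I$ is at least $\sigma$.
Lemma~\ref{lem:step} holds for each step that uses $I$. By the list property above,
\eqref{eq:sep} holds for $F_I$ with respect to all previously generated points. The proof
of Proposition~\ref{prop:upper} then bounds the number of these steps with $\sigma>\eps$
by $O(\eps^{-(2|I|-1)})$ if $|I|\ge2$. If $|I|=1$, the proof of
Proposition~\ref{prop:base} gives $O(\eps^{-2})$. We conclude by summing over $I$.

For Front Descent, Assumption~\ref{ass:2} and the conditions on $d$ imply that every step
size below a positive constant satisfies the Armijo condition. A refinement step from $x$
thus inserts a point $z$ with $F(z)\le F(x)-\gamma\sigma(x)^2\one$, for a constant
$\gamma>0$. A point $x'$ refined later shares a list with some $y'$ such that
$F(y')\le F(z)$, and is not dominated by it. Hence
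$f_j(x')\le f_j(x)-\gamma\sigma(x)^2$ for some $j$. Lemma~\ref{lem:count} now applies to
the refined points $p_k$, with $s_k=t_k=\sigma(p_k)$ and $B=D$.
\end{proof}

If every iteration of Front Descent begins by refining a least stationary point of the
list, as in the set-wise analysis of \cite{LMP}, then only $O(\eps^{-(2m-1)})$ iterations
can start from a list containing a point with $\sigma>\eps$. For these classes of
objectives, this improves the $O(\eps^{-2m})$ bound of \cite{LMP}. We do not claim that
the new bound is sharp for these two methods.

\end{document}
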